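# I Could, but Would I Know How? Decidability and Undecidability of Epistemic ATL with Dynamic Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic ATEL-D describes how granting and revoking actions changes what agents can do and what they know. Its models are finite, its strategies are memoryless and uniform, and its agents and actions come from fixed finite sets. We show that the decidability of its satisfiability problem depends on where a strategy has to succeed. If success is required only from the current state, then, with at least two agents and two actions, satisfiability is undecidable and the validities are not recursively enumerable. This already holds without updates or knowledge operators. If success is required from every state that some coalition member considers possible, then satisfiability is decidable for the full language and any number of agents and actions. The procedure decides the existence of a finite model even though, with three agents and two actions, some formulas have only infinite ones.

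## 1 Introduction

The decision to change an autonomous agent's actions must often be taken without a complete description of the system it belongs to. Consider the following situation.

> A company maintains pairs of care robots in many homes. It has no floor plans, only a specification that every installation meets. It plans to let one robot open the medicine drawer whenever the other is nearby, and to tell both robots when this condition holds. Will the robots then be able to deliver the medicine in every home that meets the specification?

Galimullin, Grosinger and Mittelmann (2026) introduced ATEL-D, an epistemic extension of Alternating-time Temporal Logic (ATL; Alur, Henzinger and Kupferman 2002), to reason about such updates. Their model-checking algorithm handles one home at a time. The company, however, needs to know whether a formula $\psi\to[\pi]^+\chi$ is *valid*. They leave satisfiability, and hence validity, open, and they ask for an axiomatisation.

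Part of the difficulty predates the updates. Decision procedures for perfect-information ATL rest on fixpoint equivalences, which fail when an agent must act identically in indistinguishable states. We know of no published decision procedure or undecidability proof for satisfiability of ATL with such strategies, when they are memoryless and models have unbounded size.

There are also two standard readings of ability under imperfect information (Bulling and Jamroga 2014). A coalition is *objectively* able to reach a goal if it has a strategy that works from the actual state. It is *subjectively* able if one strategy works from all states that its members consider possible. The formal definition of ATEL-D inherits the objective clause from the perfect-information case, while the accompanying example reasons subjectively. We therefore treat both readings.

**Contribution.** Throughout, models are finite and strategies are memoryless and uniform, unless stated otherwise.

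In Section 3 we prove that objective satisfiability is undecidable for every fixed set of at least two agents and every fixed set of at least two actions. In these cases there is no effective complete axiomatisation. The proof uses only ATL operators. If the action set may vary with the model, revoking actions still gives undecidability.

In Section 4 we prove that subjective satisfiability is decidable for all of ATEL-D. The proof combines the Graham–Rothschild theorem with a game from the theory of population control. Under this reading, the company's question can thus be answered algorithmically. Section 5 discusses related work and the remaining cases.

## 2 Epistemic ATL with Dynamic Actions

We recall the logic. Fix countably many propositions and finite non-empty sets $Ag$ of agents and $Act$ of actions.

**Definition 1 (ATEL-D).** Formulas $\varphi$, path formulas $\gamma$ and updates $\pi$ are given by

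$$
\begin{aligned}
\varphi&::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma\mid K_a\varphi\mid has(a,\alpha)\mid[\pi]^+\varphi\mid[\pi]^-\varphi,\\
\gamma&::=\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi,\\
\pi&::=(\varphi:\alpha\to A,B)\mid\pi,\pi,
\end{aligned}
$$

where $a\in Ag$, $\alpha\in Act$ and $A,B\subseteq Ag$. ATL is the fragment without $K_a$, $has$ and updates. As usual, $\mathbf F\varphi$ is $\top\mathbf U\varphi$ and $\mathbf G\varphi$ is $\bot\mathbf R\varphi$.

**Definition 2 (Model).** A *model* $\mathcal G$ consists of a finite set $V$ of states, a valuation, non-empty sets $d(a,v)\subseteq Act$ of available actions, a transition function $o:V\times Act^{Ag}\to V$, and equivalence relations $\sim_a$ such that $v\sim_a w$ implies $d(a,v)=d(a,w)$. We write $[v]_a$ for the class of $v$.

A *strategy* of $a$ assigns an available action to each $\sim_a$-class. The *outcomes* of strategies for $A$ are the infinite paths on which the members of $A$ follow them and the other agents use available actions.

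**Definition 3 (Semantics).** We have $\mathcal G,v\models\langle\!\langle A\rangle\!\rangle\gamma$ iff $A$ has strategies all of whose outcomes from the *start set* satisfy $\gamma$. The start set is

- $\{v\}$ under the *objective* semantics;
- $\{v\}\cup\bigcup_{a\in A}[v]_a$ under the *subjective* semantics.

The operators $\mathbf X$ and $\mathbf U$ are standard, and $\psi\mathbf R\chi$ is the negation of $\neg\psi\,\mathbf U\,\neg\chi$. The formula $K_a\psi$ holds at $v$ iff $\psi$ holds throughout $[v]_a$, and $has(a,\alpha)$ holds iff $\alpha\in d(a,v)$.

Let $\pi$ list the items $(\varphi_i:\alpha_i\to A_i,B_i)$, and put $U(a,v)=\{\alpha_i\mid a\in A_i,\ \mathcal G,v\models\varphi_i\}$. Then $[\pi]^\pm\psi$ holds iff $\psi$ holds after the following changes.

- Granting replaces $d(a,v)$ by $d(a,v)\cup U(a,v)$.
- Revoking replaces it by $d(a,v)\setminus U(a,v)$, unless that set is empty, in which case $d(a,v)$ is kept.
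- In both cases, each $a\in A_i\cup B_i$ is *informed* about $\varphi_i$: pairs of states that disagree on $\varphi_i$ in $\mathcal G$ are removed from $\sim_a$.

A formula is *satisfiable* if it holds at some state of some model, and *valid* if its negation is not satisfiable.

## 3 Objective Ability

**Theorem 1.** *Fix $Ag$ and $Act$ with at least two elements each. Under the objective semantics, satisfiability over finite models is $\Sigma^0_1$-complete for both ATL and ATEL-D. Hence the valid formulas of neither logic are recursively enumerable.*

Membership in $\Sigma^0_1$ follows by enumerating models. For hardness, we view a strategy as an assignment of values to variables, with one variable per indistinguishability class. A path on which the agent must choose one particular action at each state is then a conjunction of literals. We store a counter as the number of distinct literals on such a path.

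### 3.1 The Encoding

A two-counter machine $M$ has distinct initial and final control states $q_0,q_f$ and finitely many instructions $(q,h,op,q')$. Here $h\in\{0,1\}$ names a counter, and $op$ increments it, decrements it if it is positive, or checks that it is zero. Whether $M$ can reach $q_f$ from $q_0$ with both counters initially zero is $\Sigma^0_1$-complete (Minsky 1967).

Fix distinct agents $a,b$, let $Act=\{\alpha_0,\dots,\alpha_{k-1}\}$, and write $\Box\psi$ for $\langle\!\langle\emptyset\rangle\!\rangle\mathbf X\psi$. Put

$$
Name=\bigwedge_{c\in Ag}\ \bigwedge_{i<k}\langle\!\langle c\rangle\!\rangle\mathbf X\Big(m_{c,i}\wedge\bigwedge_{i'\ne i}\neg m_{c,i'}\Big).
$$

The $k$ witnessing actions of an agent are distinct, so they exhaust $Act$. Thus a state satisfying $Name$ has the following property.

**(N)** Each agent $c$ has two distinct available actions, numbered $0$ and $1$, such that the next state satisfies $m_{c,i}$ iff $c$ plays action number $i$.

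The numbering may depend on the state. Define

$$
go=m_{a,0},\qquad next=\bigwedge_c m_{c,0},\qquad side=m_{b,1}\wedge\bigwedge_{c\neq b}m_{c,0}.
$$

Under (N), exactly one action of $a$ leads to $go$. Exactly one available action profile leads to $next$, and exactly one leads to $side$.

We use the control states as propositions. We also use propositions $spine_j$, $chain_j$, $yes_j$, $no_j$, $\mathit{off}_j$ and $idle$, called *kinds*, with indices taken modulo $6$. Let $spine=\bigvee_j spine_j$ and $live=spine\vee\bigvee_j chain_j$. The following formulas, for all $j$, describe the shape of the model.

**(F1)** The kinds are mutually exclusive, the control states are mutually exclusive, and $live\to Name$.

**(F2)** $spine_j\to\Box\big((\neg go\to \mathit{off}_j)\wedge(next\to spine_{j+1})\wedge(side\to chain_j\vee yes_j)\wedge(go\wedge\neg next\wedge\neg side\to idle)\big)$.

**(F3)** $chain_j\to\Box\big((\neg go\to no_j)\wedge(next\to chain_j\vee yes_j)\wedge(go\wedge\neg next\to idle)\big)$.

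**(F4)** $chain_j\to\langle\!\langle\emptyset\rangle\!\rangle\mathbf F\neg chain_j$, and, for $j\in\{2,5\}$, also $chain_j\to\Box\neg chain_j$.

**(F5)** $spine_j\to\neg\langle\!\langle a\rangle\!\rangle\,(spine_j\vee spine_{j+1})\,\mathbf U\,(\mathit{off}_{j+1}\vee chain_j\vee yes_j\vee idle)$.

For disjoint subsets $I,J$ of $P=\{0,1,2,3,4\}$, define

$$
T_j(I,J)=\langle\!\langle a\rangle\!\rangle\ live\ \mathbf U\ \Big(idle\vee spine_{j+5}\vee\bigvee_{h\in P\setminus J}yes_{j+h}\vee\bigvee_{h\in P\setminus I}no_{j+h}\Big).
$$

For $h\in P\setminus I$, write $h\sqsubseteq_j I$ for $\neg T_j(I,\{h\})$. Suppressing $j$, put

$$
\begin{aligned}
succ(h,h')&=(h\sqsubseteq\{h'\})\wedge(h'\sqsubseteq\{h,2\})\wedge\neg(h'\sqsubseteq\{h\}),\\
inc_h&=succ(h,h+3),\\
dec_h&=succ(h+3,h),\\
zero_h&=(h\sqsubseteq\emptyset)\wedge(h+3\sqsubseteq\emptyset),\\
same_h&=(h\sqsubseteq\{h+3\})\wedge(h+3\sqsubseteq\{h\}).
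\end{aligned}
$$

With $N\psi=\Box(next\to\psi)$, a machine step is described, for $j\in\{0,3\}$, by

**(F6)** $spine_j\wedge\neg q_f\to T_j(P,\emptyset)\wedge\bigvee_{(q,h,op,q')}\big(q\wedge NNNq'\wedge op_h\wedge same_{1-h}\big)$.

Finally, $\Phi_M$ is the conjunction of $\langle\!\langle\emptyset\rangle\!\rangle\mathbf G(\text{F1}\wedge\dots\wedge\text{F6})$ and

$$
spine_0\wedge q_0\wedge(0\sqsubseteq_0\emptyset)\wedge(1\sqsubseteq_0\emptyset)\wedge\langle\!\langle\emptyset\rangle\!\rangle\mathbf F\big(\neg spine\vee(q_f\wedge(spine_0\vee spine_3))\big).
$$

### 3.2 Correctness

Suppose that $v_0\models spine_0$ and that (F1)–(F5) hold at all states reachable from $v_0$. Let $v_{n+1}$ be the $next$-successor of $v_n$, so that $v_n\models spine_n$.

*Chain $n$* consists of the $chain_n$-states met by taking the $side$-successor of $v_n$ and then $next$-successors. It is finite, possibly empty, and is followed by a $yes_n$-state.

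The *literal* of a live state $w$ is the pair $([w]_a,\alpha)$, where $\alpha$ is the action of $a$ that leads to $go$. A strategy *obeys* the literal if it assigns $\alpha$ to $[w]_a$. Let $l$ be the literal of $v_0$, and let $D_n$ be the set of literals other than $l$ on chain $n$.

**Lemma 1.** *All states $v_n$ have the literal $l$. The formula $T_n(P,\emptyset)$ holds at $v_n$ iff some strategy obeys $\{l\}\cup D_n\cup\dots\cup D_{n+4}$. In that case,*

$$
v_n\models h\sqsubseteq_n I\quad\text{iff}\quad D_{n+h}\subseteq\bigcup_{i\in I}D_{n+i}.
$$

*Proof.* By (F2), a strategy achieves the until formula in (F5) from $v_n$ iff it obeys the literal of $v_n$ and disobeys that of $v_{n+1}$. Since $a$ has at least two actions at both states, such a strategy exists unless the literals coincide. This proves the first claim.

A strategy that disobeys $l$ loses $T_n(I,J)$ at once. If it obeys $l$, every outcome reaches $idle$, reaches $v_{n+5}$, or turns towards one of the chains $n,\dots,n+4$. The other agents can select any of these chains and follow it. Chain $n+h$ then ends in $yes_{n+h}$ if the strategy obeys all of $D_{n+h}$, and in $no_{n+h}$ otherwise. All other outcomes through the chain reach $idle$.

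Hence $T_n(I,J)$ holds iff some strategy obeys $l$, obeys $D_{n+i}$ for each $i\in I$, and disobeys a literal of $D_{n+h}$ for each $h\in J$. This gives the second claim, and the right-to-left direction of the third.

For the other direction, suppose that $(C,\alpha)\in D_{n+h}$ lies outside the union. The literals involved can all be obeyed together, so $C$ is not the class of $l$ or of any literal in the union. Choosing another action on $C$ gives a witness for $T_n(I,\{h\})$. ∎

*Proof of Theorem 1.* Suppose that $\Phi_M$ holds at $v_0$. Read the control state at time $t$ from $v_{3t}$, and the counters from $|D_{3t}|$ and $|D_{3t+1}|$. Both counters are initially zero, and $|D_{3t+2}|\le1$ by (F4). Before $q_f$ is reached, Lemma 1 shows that $succ(h,h')$ at $v_{3t}$ says

$$
D_{3t+h}\subsetneq D_{3t+h'}\subseteq D_{3t+h}\cup D_{3t+2}.
$$

So the second set has exactly one more element than the first. Likewise, $zero_h$ and $same_h$ express emptiness and equality. By (F6) we obtain a run of $M$, and by the last conjunct of $\Phi_M$ it reaches $q_f$.

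Conversely, suppose that a run first reaches $q_f$ at time $e$. Build a model in which all actions are always available, as follows.

- Take spine states $v_0,\dots,v_{3e+5}$, with $v_{3e}$ as the $next$-successor of the last. Label $v_{3t}$ with the control state at time $t\le e$, and $v_{3e+3}$ with $q_f$. Put all spine states in one $\sim_a$-class $C_0$.
- If counter $h$ has value $x$ at time $t\le e$, give chain $3t+h$ one state in each of the classes $C_1,\dots,C_x$.
- If step $t$ changes a counter between $x-1$ and $x$, give chain $3t+2$ one state, in class $C_x$. All remaining chains are empty.
- Send every remaining transition of a live state to a fresh sink of the kind required by (F2) and (F3), ending each chain with a $yes$-sink.
- Label a state entered from a live state by the profile $(\alpha_{i_c})_c$ with the propositions $m_{c,i_c}$. All unspecified classes are singletons.

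Conditions (F1)–(F5) hold by construction. Every literal uses $\alpha_0$, and counter value $x$ is represented by $\{(C_1,\alpha_0),\dots,(C_x,\alpha_0)\}$. Lemma 1 now gives (F6) and the initial zero tests. The last conjunct holds because the spine reaches $v_{3e}$. ∎

The size of $Act$ was used only to obtain (N). Updates can take over this role.

**Theorem 2.** *Let $|Ag|\ge2$, and allow each model its own finite action set containing $\alpha_0$ and $\alpha_1$. Objective satisfiability of ATEL-D remains undecidable, even if the only updates are unnested revocations with precondition $\top$.*

*Proof.* Take $k=2$ and add to $Name$ the conjuncts $[\top:\alpha_i\to\{c\},\emptyset]^-\Box\neg m_{c,i}$ for all $c$ and $i<2$. The original conjuncts give $c$ an action that forces $m_{c,i}$. The new ones say that no action other than $\alpha_i$ can lead to $m_{c,i}$. So (N) holds, and the rest of the proof is unchanged. ∎

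## 4 Subjective Ability

In this section the semantics is subjective.

**Theorem 3.** *Under the subjective semantics, satisfiability of ATEL-D over finite models is decidable, also when the finite sets $Ag$ and $Act$ are part of the input.*

A procedure for models of arbitrary cardinality would not suffice, as the next result shows. Its proof is in the Technical Appendix.

**Proposition 1.** *If $|Ag|\geq3$ and $|Act|\geq2$, some ATEL-D formula holds subjectively in an infinite model but in no finite one.*

The main obstacle is that each state may need its own strategy, while an inability concerns all strategies at once. We represent strategies by *tokens*, and make two states indistinguishable when all tokens treat them alike. To enforce an inability, we add states to the start set from which the unwanted strategies fail. This last step is what the objective semantics forbids. A Ramsey argument decides whether suitable states can be added, and a game decides whether finitely many tokens suffice.

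### 4.1 Labels

Fix a formula $\varphi$. Since $K_a\psi$ is equivalent to $\langle\!\langle a\rangle\!\rangle\bot\mathbf U\psi$, we assume that $\varphi$ has no knowledge operators. Each occurrence $\theta$ of a subformula is evaluated in the model produced by the updates *above* it. Here the update in $[\pi]^\pm\psi$ is above the occurrences in $\psi$, but not above its own preconditions.

A *label* $\lambda$ specifies a non-empty set $D_a\subseteq Act$ for each agent and a truth value for each occurrence. We write $\theta\in\lambda$ if the value is true. A label determines:

- the *observation* $obs_\theta(a,\lambda)$, which consists of $\theta$, $a$ and the values of the preconditions about which $a$ is informed by the updates above $\theta$;
- the set $d_\theta(a,\lambda)$ obtained by applying those updates to $D_a$.

An agent is informed about every precondition that affects her actions. So $d_\theta(a,\lambda)$ depends only on $D_a$ and the observation.

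We require labels to respect the Boolean connectives and to give all occurrences of a proposition the same value. An occurrence $[\pi]^\pm\psi$ must have the value of its $\psi$, and $\theta=has(a,\alpha)$ must be true iff $\alpha\in d_\theta(a,\lambda)$.

A *goal* is an occurrence $g=\langle\!\langle A_g\rangle\!\rangle\gamma_g$. We evaluate $\gamma_g$ on sequences of labels. A *rule* is a function from observations to $Act$, and $\mathcal R$ is the finite set of rules.

Suppose that each node of a transition graph has a label and a rule $r_a$ for each agent. A *$g$-path* is a path on which, at each node with label $\lambda$, every agent $a$ plays an action from $d_g(a,\lambda)$. Moreover, each $a\in A_g$ plays $r_a(obs_g(a,\lambda))$ if this action belongs to $d_g(a,\lambda)$, and otherwise the first element of that set in a fixed order.

A *plan* on a model assigns a rule to each class of each agent. It *wins $g$ from $v$* if all $g$-paths from $v$ satisfy $\gamma_g$. For a labelling $v\mapsto\lambda_v$, put

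$$
S_g(v)=\{v\}\cup\{w\mid w\sim_a v\text{ and }obs_g(a,\lambda_w)=obs_g(a,\lambda_v)\text{ for some }a\in A_g\}.
$$

**Lemma 2.** *Consider a labelling of a model that agrees with its valuation and its available actions. It gives every occurrence its actual truth value iff, for all $v$ and $g$,*

$$
g\in\lambda_v\quad\text{iff}\quad\text{some plan wins }g\text{ from every state in }S_g(v).\tag{$*$}
$$

*Proof.* Use induction on occurrences, ordered by the position of their last symbol, with shorter ones first in case of ties. When we reach $g$, its arguments and the preconditions of all updates above it have been treated. Plans therefore describe exactly the strategies of the updated model in which $g$ is evaluated, and $S_g(v)$ is the start set there. So $(*)$ is the semantic clause for $g$. The other clauses are built into the definition of a label. ∎

### 4.2 Configurations and Kits

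For each goal $g$ there is a *promise* $\forall g$, saying that all $g$-paths from the current node satisfy $\gamma_g$. If $A_g=\emptyset$, there is also a promise $\exists g$, saying that some $g$-path satisfies the negation of $\gamma_g$. Pushing this negation inwards, each promise concerns a path formula $\eta$ with main operator $\mathbf X$, $\mathbf U$ or $\mathbf R$.

A *mark* is a tuple $(a,D,r,Q)$ of an agent, a set of actions, a rule and a set of observations. Intuitively, $Q$ lists the observations from which a strategy claims to win. Let $\mathcal M$ be the finite set of marks.

**Definition 4 (Configuration).** A *cell* consists of a label $\lambda$, a mark $(a,D_a,r_a,Q_a)$ for each agent, with $D_a$ as in $\lambda$, and a set $W$ of promises. For every goal $g$ we require:

- **(C1)** if $a\in A_g$ and $obs_g(a,\lambda)\in Q_a$, then $\forall g\in W$;
- **(C2)** if $A_g=\emptyset$, then $\forall g\in W$ when $g\in\lambda$, and $\exists g\in W$ when $g\notin\lambda$.

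A *type* is a non-empty set of cells with a common label $\lambda$ such that, for each goal $g\in\lambda$, some cell in it has $obs_g(a,\lambda)\in Q_a$ for all $a\in A_g$.

A *configuration* over a finite set $X$ of tokens is a function $f$ from $X$ to cells whose range is a type. We write $f^a:X\to\mathcal M$ for its marks for agent $a$.

A *link* from type $\tau$ to type $\tau'$ is a subset of $\tau\times\tau'$ that projects onto both. Two configurations over $X$ determine the link $\{(f(x),f'(x))\mid x\in X\}$, denoted $link(f,f')$. There are finitely many cells, types and links.

**Definition 5 (Patch).** Take a finite tree whose root is not a leaf and in which each non-leaf has one child per action profile. Its non-leaves are the *inner* nodes. Optionally, delete one leaf and redirect its incoming edge to one of its ancestors. The remaining leaves are the *exits*. A *patch* over $X$ is such a graph with a configuration over $X$ at each node. Its *slice* at $x\in X$ replaces each configuration $f$ by the cell $f(x)$.

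Promises are evaluated in a slice on maximal $g$-paths, using the rules in the cells. Call a node *open* for $\psi\mathbf U\chi$ if its label satisfies $\psi\wedge\neg\chi$, and open for $\psi\mathbf R\chi$ if it satisfies $\chi\wedge\neg\psi$. Either formula is decided at the first node that is not open. On an infinite path of open nodes, $\mathbf U$ is false and $\mathbf R$ is true.

The only undetermined paths from an inner node are thus those that consist of open nodes and end at an exit. We call them *unfinished*. An unfinished path counts as satisfying $\eta$ iff its exit carries the same promise.

A patch is *sound* if, in every slice, every promise at an inner node holds. It is *prompt* if, in every slice, the $\mathbf U$-promises at the root hold even when all unfinished paths count as failures.

A *policy* over $X$ is a map $s:\mathcal M^X\to\mathcal R$. It gives agent $a$ the rule $s(f^a)$ at every node with configuration $f$.

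**Definition 6 (Kit).** Let $\tau$ be a type with label $\lambda$, and $\Delta$ a set of links from $\tau$. A *kit* for $(\tau,\Delta)$ consists of a finite set $Y$, a *base* configuration $f$ over $Y$ with range $\tau$, and finitely many sound patches over $Y$, such that:

- **(K1)** $link(f,f')\in\Delta$ for every configuration $f'$ in the patches;
- **(K2)** one patch is prompt and has $f$ at its root;
- **(K3)** for every goal $g\notin\lambda$ with $A_g\ne\emptyset$, every policy $s$ over $Y$ is refuted for $g$ by some patch.

A patch *refutes* $s$ for $g$ if two conditions hold. First, for some $a\in A_g$, its root configuration $f'$ satisfies $f'^a=f^a$ and gives $a$ the observation $obs_g(a,\lambda)$. Second, it contains an infinite $g$-path under $s$ that starts at the root and violates $\gamma_g$.

**Lemma 3.** *For every finite model there are configurations $f_v$, $v\in V$, over a common set and carrying the actual labels, such that for each $v$ there is a kit for the range of $f_v$ and $\Delta_v=\{link(f_v,f_w)\mid w\in V\}$.*

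*Proof.* Let $X$ be the set of all plans. The cell $f_v(x)$ has the actual label of $v$ and exactly those promises that hold at $v$ under $x$. Its mark for $a$ has the rule that $x$ assigns to $[v]_a$. For goals $g$ with $a\in A_g$ and states $w\sim_a v$, put $obs_g(a,\lambda_w)$ in $Q_a$ iff $x$ wins $g$ from all states of $[v]_a$ with this observation.

Condition (C1) is immediate. Lemma 2 gives (C2) and shows that the range of $f_v$ is a type. Also, $v\sim_a w$ implies $f_v^a=f_w^a$.

Consider a patch that unfolds part of the model, with each node inheriting the configuration of its state. This patch is sound. For a universal promise, every continuation of an unfinished path must satisfy $\eta$, so the exit carries the promise. For an existential promise, follow a witnessing path. If it is unfinished in the patch, its remainder witnesses the promise at the exit.

The unfolding from $v$ to depth $|V|$ is prompt. An unfinished path in it repeats a state, and so yields an infinite $g$-path of open nodes, which a universal $\mathbf U$-promise excludes. For an existential $\mathbf U$-promise, take a shortest witness.

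For (K3), a policy $s$ induces the plan $[w]_a\mapsto s(f_w^a)$. If $g\notin\lambda_v$, this plan has a violating $g$-path from some state in $S_g(v)$. As the model is finite, we can choose the path to be ultimately periodic. Make its prefix and one period the inner nodes of a patch, close the period with the redirected edge, and let all other edges lead to exits. This patch refutes $s$. There are finitely many goals and policies, and all these patches satisfy (K1). ∎

### 4.3 Deciding the Existence of a Kit

A kit may have arbitrarily many tokens, and hence arbitrarily many policies to refute. We reduce these to a fixed finite family.

Let $h$ be a function on a non-empty finite linear order. Its *pattern* $pat(h)$ is the list of its values in order of first appearance. We write $pat(f,h)$ for the pattern of $y\mapsto(f(y),h(y))$. A map $e:Y\to Z$ between such orders is *rigid* if its pattern lists all of $Z$ in increasing order. Rigid maps are surjective, are closed under composition, and satisfy $pat(h\circ e)=pat(h)$.

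**Lemma 4.** *Let $\Sigma$ be a finite set.*

1. *If $f_i:Y_i\to\Sigma$, for $i=1,\dots,n$, have the same pattern, there are an order $Z$ and rigid maps $p_i:Z\to Y_i$ such that all $f_i\circ p_i$ coincide.*
2. *For every $\beta:Z\to\Sigma$ there is $f:Y\to\Sigma$ with the following property. For every $s:\mathcal M^Y\to\mathcal R$ there is a rigid $e:Y\to Z$ such that $\beta\circ e=f$ and, for $h\in\mathcal M^Z$, the value $s(h\circ e)$ depends only on $pat(\beta,h)$.*
3. *Let $\mathcal L$ be a regular language of finite $\Sigma$-labelled trees of bounded arity. Consider trees whose nodes $v$ carry functions $h_v:Y\to\Sigma$, for some common order $Y$, such that every slice $v\mapsto h_v(y)$ is in $\mathcal L$. The resulting trees $v\mapsto pat(h_v)$ form a regular language, computable from $\mathcal L$.*

The proof is in the Technical Appendix. Part 2 is where the Graham–Rothschild theorem enters.

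**Lemma 5.** *It is decidable whether $(\tau,\Delta)$ has a kit.*

*Proof.* Consider the following finitely many *requests* concerning a base configuration $f$ on an ordered set. One request is (K2). The others are indexed by a goal $g$ as in (K3) and a function $\kappa$ from patterns of cell–mark pairs to rules. Such a request asks to refute, for $g$, the policy $h\mapsto\kappa(pat(f,h))$.

We claim that a kit exists iff there is an ordering $t$ of $\tau$ with the following property. Each request is met by a sound patch satisfying (K1), relative to a base configuration with pattern $t$. The token set and the base configuration may depend on the request.

Given a kit, order its tokens arbitrarily and take $t=pat(f)$. Every request is then met by a patch of the kit.

For the converse, call the composition of all configurations in a patch with a surjection onto its token set a *pullback*. Pullbacks preserve types, links, soundness and promptness. Rigid pullbacks also preserve patterns. By Lemma 4(1), we may therefore assume that all requests are met over one order $Z$ with one base $\beta$.

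Take $Y$ and $f$ from Lemma 4(2). Pull back all these patches along all rigid $e:Y\to Z$ with $\beta\circ e=f$. At least one such map exists, so (K1) and (K2) hold. Given a policy $s$ over $Y$, choose $e$ and $\kappa$ with

$$
s(h\circ e)=\kappa(pat(\beta,h))\qquad\text{for all }h\in\mathcal M^Z.
$$

The pullback along $e$ of the patch for $(g,\kappa)$ refutes $s$ for $g$. This proves the claim.

It remains to decide whether a single request can be met. Encode a patch as a tree with flags at the two ends of the redirected edge. Label node $v$ by the function $y\mapsto(f(y),f_v(y),\text{flags of }v)$.

Let $\mathcal L$ consist of the slices in which the first component is the same at all nodes and which are sound, and also prompt if the request is (K2). These conditions are expressible in monadic second-order logic. Hence $\mathcal L$ is effectively regular (Thatcher and Wright 1968).

All other conditions can be read from the tree of patterns:

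- the flags do not depend on $y$ and describe a patch;
- $pat(f)=t$, each $f_v$ has a type as its range, and (K1) holds;
- the root is related to $f$ as the request demands;
- for a request $(g,\kappa)$, a violating infinite $g$-path starts at the root, where the rules at $v$ are $\kappa(pat(f,f_v^a))$.

These conditions are also monadic second-order. By Lemma 4(3), we need only test an intersection of two computable regular tree languages for emptiness. ∎

### 4.4 From Kits to Finite Models

Each configuration in a kit needs a kit of its own. Supplying these may split a set of tokens again and again, which a finite set cannot sustain. We detect this with a version of the capacity game of Bertrand et al. (2019), whose counting argument we adapt below.

**Definition 7 (Kit Game).** At a type $\tau$, *Builder* chooses a set $\Delta$ such that $(\tau,\Delta)$ has a kit, and loses if there is none. *Challenger* chooses a link $\delta\in\Delta$, and play continues at its target type.

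A *cone* in a play $\tau_0\delta_0\tau_1\delta_1\dots$ is a sequence of sets $T_i\subseteq\tau_i$ with $T_i=\delta_i^{-1}(T_{i+1})$. It *leaks* at step $i$ if some $(c,c')\in\delta_i$ has $c\in T_i$ and $c'\notin T_{i+1}$. Builder wins an infinite play iff no cone leaks infinitely often.

The arena is finite, and it is computable by Lemma 5. A Büchi automaton recognises the infinite plays that Builder loses by guessing a cone. In a finite game with an $\omega$-regular winning condition, the winner is computable and has a finite-memory winning strategy (Büchi and Landweber 1969). Theorem 3 therefore follows from the next lemma.

**Lemma 6.** *The formula $\varphi$ has a finite model iff Builder wins from some type whose label contains $\varphi$.*

*Proof.* Given a finite model, take the configurations of Lemma 3. Builder remembers a state $v$, initially one satisfying $\varphi$, and plays $\Delta_v$. When Challenger chooses $\delta$, she moves to a state $w$ with $link(f_v,f_w)=\delta$. Along any cone, the token sets $f_{v_i}^{-1}(T_i)$ never grow, and they shrink at every leak. So there are finitely many leaks.

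Conversely, take a finite-memory winning strategy. Its reachable part is a finite graph with an initial node $n_0$. Each node $n$ has a type $\tau_n$, a move $\Delta_n$ and a successor $n\delta$ for each $\delta\in\Delta_n$. Fix a kit for $(\tau_n,\Delta_n)$, with token set $Y_n$ and base $f_n$.

*Counting tokens.* Form a graph on the pairs $(n,T)$ with $T\subseteq\tau_n$. It has an edge from $(n,\delta^{-1}(T'))$ to $(n\delta,T')$ for every $\delta\in\Delta_n$ and $T'\subseteq\tau_{n\delta}$.

No cycle contains a leaking edge. Otherwise Challenger could reach the cycle and repeat it forever, and extending the cone backwards to the start would show that Builder loses. So the maximal number $\rho(n,T)$ of leaks on a path ending at $(n,T)$ is finite. Put

$$
H=1+\max_{n,T}\rho(n,T),\qquad L=2\max_n|Y_n|.
$$

Fix a set $X$ of $|\tau_{n_0}|\cdot L^H$ tokens. Call $(n,f)$ *large* if $f$ is a configuration over $X$ with range $\tau_n$ and

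$$
|f^{-1}(T)|\ge L^{H-\rho(n,T)}\qquad\text{for all non-empty }T\subseteq\tau_n.
$$

Distributing $X$ equally among the cells of $\tau_{n_0}$ gives a large pair for $n_0$.

Let $(n,f)$ be large. Each cell $c$ has at least $L$ tokens. Distribute them as evenly as possible among the at most $L/2$ elements of $f_n^{-1}(c)$. This gives a surjection $q:X\to Y_n$ with $f=f_n\circ q$ and

$$
|q^{-1}(y)|\geq|f^{-1}(f_n(y))|/L\qquad\text{for all }y\in Y_n.\tag{$**$}
$$

We claim that $(n\delta,f'\circ q)$ is large whenever $f'$ occurs in the kit of $n$ and $\delta=link(f_n,f')$. Let $T'\subseteq\tau_{n\delta}$ be non-empty, and put $T=\delta^{-1}(T')$.

- If this step does not leak, then $(f'\circ q)^{-1}(T')=f^{-1}(T)$ and $\rho(n\delta,T')\geq\rho(n,T)$.
- If it leaks, then $\rho(n\delta,T')\geq\rho(n,T)+1$. For each $c\in T$ there is a $y$ with $f_n(y)=c$ and $f'(y)\in T'$. By $(**)$, we have $|(f'\circ q)^{-1}(T')|\geq|f^{-1}(T)|/L$.

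In both cases the required bound follows.

*Building the model.* For each of the finitely many large pairs $(n,f)$, fix such a map $q$ and take fresh copies of the patches of $n$, pulled back along $q$. The states are the inner nodes of all these copies.

An exit with configuration $f'\circ q$ determines the large pair $(n\delta,f'\circ q)$. Redirect its incoming edge to the root of the prompt patch given by (K2) for that pair. This root has the same configuration as the exit.

Write $f_v$ for the configuration of state $v$. Read the valuation and the available actions from its label, and set

$$
v\sim_a w\quad\text{iff}\quad f_v^a=f_w^a.
$$

Marks record the available actions, so this is a finite model. Every $f_v$ belongs to some large pair.

*The promises hold.* Fix a slice and a promise at a state. If it is universal, consider any $g$-path from the state. If it is existential, construct a path by following the witnesses in successive patches, using prompt witnesses for $\mathbf U$ after the first patch.

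If the path decides $\eta$ in its first patch, or never takes an exit, soundness shows that it satisfies $\eta$. Otherwise it passes through open nodes to the root of a prompt patch that carries the same promise. A $\mathbf U$-formula is then fulfilled in that patch. For an $\mathbf R$-formula we repeat the argument. Either the formula is eventually decided positively, or all nodes are open and it is true.

*The labels are correct.* We check $(*)$. If $A_g=\emptyset$, then $g$-paths do not depend on rules, and $(*)$ follows from (C2). So let $A_g\neq\emptyset$.

Suppose that $g\in\lambda_v$. By the definition of a type, for some token $x$ the cell $f_v(x)$ has $obs_g(a,\lambda_v)\in Q_a$ for all $a\in A_g$. The rules of slice $x$ form a plan, by the definition of $\sim_a$. Every $w\in S_g(v)$ shares both the mark at $x$ and the observation of some $a\in A_g$ with $v$. By (C1), $f_w(x)$ carries $\forall g$. Hence the plan wins from all of $S_g(v)$.

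Suppose that $g\notin\lambda_v$, and take any plan. Marks name their agent, so the plan extends to a policy $s$ over $X$. Choose a large pair $(n,f_v)$ with its map $q$. By (K3), the kit of $n$ refutes the policy $h\mapsto s(h\circ q)$. The copy of the refuting patch has its root in $S_g(v)$. Its violating path uses only inner nodes, so it is a $g$-path of the given plan in our model. Hence the plan fails.

By Lemma 2, all labels are correct. The label of $\tau_{n_0}$ occurs in the model and contains $\varphi$. ∎

We can now return to the question of the introduction.

**Corollary 1.** *Given formulas $\psi,\chi$ and a number $n$, ask whether one sequence of updates of size at most $n$ makes $\chi$ true at every $\psi$-state of every finite model. This problem is decidable under the subjective semantics. It is undecidable under the objective semantics if $|Ag|,|Act|\geq2$.*

*Proof.* Up to renaming propositions that occur in neither $\psi$ nor $\chi$, there are finitely many candidate sequences $[\vec\pi]$. Theorem 3 decides the validity of each $\psi\to[\vec\pi]\chi$. For the second claim, take $\chi=\bot$ and an $n$ for which some candidate exists, and apply Theorem 1. ∎

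## 5 Related Work and Discussion

**Satisfiability of Strategic Logics.** Perfect-information ATL is axiomatisable and its satisfiability problem is EXPTIME-complete (Goranko and van Drimmelen 2006; Walther et al. 2006). Memoryless uniform strategies were studied by Schobbens (2004) and by Jamroga and van der Hoek (2004). Bulling and Jamroga (2014) compare the validities of the resulting semantics. Kacprzak, Niewiadomski and Penczek (2020) search for models within given size bounds. Theorem 1 implies that, for objective ability over at least two agents and a fixed set of at least two actions, no computable bound on the size of our models is sufficient.

The closest undecidability results concern ATL with strategy contexts (Troquard and Walther 2012), including its memoryless version (Laroussinie and Markey 2013). There, a strategy stays in force under nested modalities, which ATL does not allow. The undecidability result of Dima and Ţiplea (2011) concerns model checking and needs perfect recall.

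**Origins of the Methods.** Indexing subformulas by the updates above them comes from the model-checking algorithm for ATEL-D, whose authors credit Kuijer. Joining finite fragments that fulfil eventualities goes back to Emerson and Halpern (1985). The use of Ramsey theory to reduce arbitrary functions to finitely many canonical ones, also in the presence of constants, follows Bodirsky, Pinsker and Tsankov (2013). Parts 1 and 2 of Lemma 4 are forms of known facts about ordered Boolean algebras.

Our cones correspond to complements of the accumulators of Bertrand et al. (2019). The bound on leaks and the even splitting of tokens are their ideas. Their game has also been used in work on HyperLTL satisfiability (arXiv:2612.18053). What is new in Section 4 is the reduction of strategic ability to kits, which makes these methods applicable together.

**A Note on Semantics.** The statement about ATL in Theorem 1 depends on the fixed action set. It makes no claim about ATL over arbitrarily large action sets, and Theorem 2 uses revocation. Both undecidability results survive if infinite models are admitted, since extracting a machine run did not use finiteness. Theorem 3 concerns finite models only, as in the original definition of ATEL-D.

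**Discussion.** With a single action, every objective modality $\langle\!\langle A\rangle\!\rangle$ is equivalent to $\langle\!\langle\emptyset\rangle\!\rangle$, so Theorem 3 applies. We have therefore settled the decidability of ATEL-D under both readings for all finite sets of agents and actions, with one exception: objective ability for a single agent with at least two actions. We have also not determined the complexity of the subjective problem, nor given a natural axiom system for it.

For agents that must find out which actions to request, the results favour the subjective reading. It asks for a strategy that the agents know will work, and it lets them check a proposed update against every finite system consistent with their specification.

## Technical Appendix

### Proof of Proposition 1

Fix distinct agents $a,b,c$ and an action $\alpha$. In an action profile, let $x_j$ be $1$ if agent $j$ plays $\alpha$, and $0$ otherwise. Consider the following table.

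| State satisfies | $p$ | $q_b$ | $q_c$ |
|---|---|---|---|
| $pin_a$ | $\top$ | $x_a=1$ | $x_a=1$ |
| $pin_b$ | $x_b=0$ | $x_b=1$ | $\top$ |
| $pin_c$ | $x_c=1$ | $\top$ | $x_c=1$ |
| $e_b$ | $x_b\le x_c$ | $x_ax_b=0$ | $\top$ |
| $e_c$ | $x_c\le x_b$ | $\top$ | $x_ax_c=0$ |

Let $Tab$ say that all actions are available to all agents, that exactly one of the five row propositions holds, and that each of $p,q_b,q_c$ holds at a successor iff the profile satisfies the corresponding entry. This is expressible: we inspect the successor under a given profile by $[\pi]^-\Box$, where $\pi$ revokes all other actions with precondition $\top$.

Let $\Theta$ be $e_b\wedge\neg K_a\neg pin_a\wedge K_a\xi$, where $\xi$ is the conjunction of

$$
\begin{aligned}
&Tab\wedge\neg pin_b\wedge\neg pin_c,\\
&(e_b\vee e_c)\to\bigwedge_{j\in\{b,c\}}\big(K_j(Tab\wedge\neg pin_a)\wedge\neg K_j\neg pin_j\big),\\
&e_b\to\big(\langle\!\langle a,b,c\rangle\!\rangle\mathbf Xp\wedge\neg\langle\!\langle a,c\rangle\!\rangle\mathbf Xq_c\big),\\
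&e_c\to\neg\langle\!\langle a,b\rangle\!\rangle\mathbf Xq_b.
\end{aligned}
$$

Suppose that $\Theta$ holds at $v_0$, and put $C=[v_0]_a$. For every $e_b$-state $v\in C$, the set $C\cap[v]_c$ contains an $e_c$-state. Otherwise, choosing $x_a=1$ exactly on $C$ and $x_c=1$ exactly on $[v]_c$ would force $q_c$ from the whole start set. The symmetric statement holds for $e_c$-states. So $C$ contains a sequence

$$
v_0\sim_c v_1\sim_b v_2\sim_c v_3\sim_b\cdots
$$

of alternating $e_b$- and $e_c$-states.

Take a strategy witnessing $\langle\!\langle a,b,c\rangle\!\rangle\mathbf Xp$ at $v_{2i}$. The $pin$-states force $x_b=0$ on $[v_{2i}]_b$ and $x_c=1$ on $[v_{2i}]_c$. The strategy must succeed throughout $C$, so the inequalities in the table force $x_b=1$ on $[v_{2j}]_b$ for all $j>i$. Hence the states $v_{2i}$ are pairwise distinct, and the model is infinite.

To obtain a model, take such a sequence of distinct states, and let $C$ consist of these states and one $pin_a$-state. Use only the displayed identifications for $b$ and $c$. For $j\in\{b,c\}$, add a fresh $pin_j$-state to each $j$-class that meets the sequence. Supply fresh sinks as successors according to the table, and let all other classes be singletons.

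The required inabilities follow from the last two columns. To force $p$ at $v_{2i}$, choose $0$ on the classes along the sequence up to $[v_{2i}]_b$, and $1$ on the later ones. Thus $\Theta$ holds at $v_0$. ∎

### Proof of Lemma 4

*Part 1.* By induction it suffices to treat two functions, $f$ on $Y$ and $f'$ on $Y'$. Let their pattern be $c_1,\dots,c_m$, and let $y_i,y_i'$ be the first occurrences of $c_i$. Build an ordered set $Z\subseteq Y\times Y'$ by listing, for $i=1,\dots,m$:

1. the pair $(y_i,y_i')$;
2. the pairs $(y,y_j')$, where $y$ runs in order through the elements strictly between $y_i$ and $y_{i+1}$ (after $y_m$ if $i=m$) and $f(y)=c_j$;
3. the analogous pairs $(y_j,y')$ for $Y'$.

In items 2 and 3 we have $j\leq i$, so both projections are rigid. In every pair, $f$ and $f'$ take the same value.

*Part 2.* We use the theorem of Graham and Rothschild (1971) in the following form. For all positive integers $m\le n$ and $r$, there is an $N$ such that, for every $r$-colouring of the rigid maps $[N]\to[m]$, there is a rigid $e:[N]\to[n]$ for which all $u\circ e$, with $u:[n]\to[m]$ rigid, have the same colour.

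Functions with a fixed pattern of length $m$ correspond to rigid maps onto $[m]$. Apply the theorem successively to the finitely many patterns over $\Sigma\times\mathcal M$ of length at most $|Z|$. This gives an order $Y_0$ with the following property. For every $\chi:(\Sigma\times\mathcal M)^{Y_0}\to\mathcal R$ there is a rigid $e_0:Y_0\to Z$ such that $\chi(k\circ e_0)$ depends only on $pat(k)$, for $k:Z\to\Sigma\times\mathcal M$.

Apply Part 1 to all functions $u:Y_0\to\Sigma$ with $pat(u)=pat(\beta)$. We obtain $f:Y\to\Sigma$ and rigid maps $p_u:Y\to Y_0$ with $u\circ p_u=f$.

Given $s$, put $\chi(u,h)=s(h\circ p_u)$ when $pat(u)=pat(\beta)$, and define $\chi$ arbitrarily elsewhere. Choose $e_0$ for $\chi$, and set $u=\beta\circ e_0$ and $e=e_0\circ p_u$. Then $\beta\circ e=f$ and

$$
s(h\circ e)=\chi(u,h\circ e_0)=\chi\big((\beta,h)\circ e_0\big),
$$

which depends only on $pat(\beta,h)$.

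*Part 3.* Take a deterministic bottom-up automaton for $\mathcal L$. In each slice, extend the letter at each node by the automaton states of its children. The extended letter also determines the node's own state.

For an edge from $v$ to $w$, the function that maps a token to the state at $w$ can now be read at either end. The tree of extended patterns therefore satisfies two local conditions: the two readings have the same pattern on every edge, and all states at the root are accepting. Both conditions can be checked on patterns, because the pattern of a function determines the pattern of any function of its values.

Conversely, take a tree of extended patterns that satisfies these conditions. Realise each pattern on an order of its own. Starting from the root, attach the nodes one at a time. When attaching $w$ to its parent, apply Part 1 to the two readings of the state at $w$, and pull back all functions constructed so far. This makes the readings equal, and preserves all patterns and earlier equalities. At the end, all functions have a common domain and every slice is an accepting run.

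So the trees of extended patterns form an effectively regular language. The required language is its image under a relabelling of nodes, and is therefore effectively regular too. ∎
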